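\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent\textbf{Proof }}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Counting multipliers in convex infinite optimization:
complete minors and stable strong duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex problems on a locally convex space $X$ whose constraints
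depend continuously on an index in a compact connected polyhedron $T$ and
satisfy the Slater condition. Assuming that the constraints violated by any
point form a connected subset of $T$, we determine how many Lagrange
multipliers are needed, in the worst case, for stable strong duality. For
differentiable constraints the number is
$\lceil \min\{\dim X,h(T)\}/2\rceil$, where $h(T)$ is the order of the largest
complete graph minor of $T$. In large dimension this gives two on a square,
three on the Klein bottle and four on the torus. If $h(T)$ is finite, a bound
independent of $X$ persists when any fixed number of components is allowed.
Without differentiability the worst case over all $X$ is the treewidth of $T$,
up to one unit, when $T$ is a graph, and is infinite when $\dim T\geq 2$.
\end{abstract}

\section{Introduction}

We study how many constraints of the \textit{convex infinite programming}
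problem
\begin{equation*}
(\rP)\qquad \inf f(x)\quad \text{s.t.}\quad f_t(x)\leq 0,\ t\in T,
\end{equation*}
have to enter its Lagrangian in order to close the duality gap. Here $f$ and
the $f_t$ are proper convex functions on a locally convex Hausdorff space $X$.
For a family $\cH$ of non-empty finite subsets of $T$, Dinh, Goberna,
L\'opez and Volle \cite{DGLV,DGLV2} introduced the relaxed dual problem
\begin{equation*}
(\rD_{\cH})\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}
\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\}.
\end{equation*}
In their terminology, \textit{zero $\cH$-duality} is the equality
$\inf(\rP)=\sup(\rD_{\cH})$, and \textit{$\cH$-strong duality} is the equality
$\inf(\rP)=\max(\rD_{\cH})$. The latter is \textit{stable} if it remains true
when $f$ is replaced by $f-x^*$, for every $x^*\in X^*$. The problem is
\textit{$\cH$-reducible} if $\inf(\rP)=\inf(\rP_H)$ for some $H\in\cH$, where
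$(\rP_H)$ keeps only the constraints indexed by $H$. Allowing all finite sets
gives the usual dual $(\rD)$. We work with the families
\begin{equation*}
\cH_m:=\{H\subset T:1\leq |H|\leq m\},\qquad m\geq 1.
\end{equation*}

For compact $T$, under continuity and Slater assumptions, two sufficient
values of $m$ appear in \cite{DGLV}. One is the classical $m=\dim X$
\cite[Proposition 5.105]{BS}. The other is $m=1$, which suffices in every
dimension when $T$ is convex and $t\mapsto f_t(x)$ is concave
\cite[Theorem 5.3]{DGLV}. Concavity makes each \textit{violation set}
\begin{equation*}
V(x):=\{t\in T:f_t(x)>0\}
\end{equation*}
convex. That hypothesis is unavailable on a circle, a network or a surface,
but one can still require $V(x)$ to be connected. We therefore ask:
\textit{given $T$, what is the least $m$ that ensures $\cH_m$-stable strong
duality for all problems with connected violation sets?} We have not found
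this question in the literature.

The answer is governed by graph minors. For differentiable constraints, $m$
multipliers suffice in every space $X$ if and only if the complete graph
$K_{2m+1}$ is not a minor of $T$. For general convex constraints the treewidth
takes over. The table lists the least $m$ valid for all $X$; the standing
assumptions and the Hadwiger number $h(T)$ are described in Section 2.

\begin{center}
\begin{tabular}{l|c|c}
index set $T$ & differentiable $f_t$ & general convex $f_t$\\ \hline
graph of treewidth $w$ & $\lceil h(T)/2\rceil$ & $w$ or $w+1$\\
square, $2$-sphere & $2$ & $\infty$\\
projective plane, Klein bottle & $3$ & $\infty$\\
torus & $4$ & $\infty$\\
any polyhedron of dimension $2$ & $\lceil h(T)/2\rceil$ & $\infty$\\
polyhedron of dimension $\geq 3$ & $\infty$ & $\infty$
\end{tabular}
\end{center}

Connectedness has long served as a substitute for convexity in extensions of
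Sion's minimax theorem \cite{Sion}; see \cite{Sim} and the references there.
Those results correspond to $m=1$. On the geometric side, Fenchel \cite{Fen}
used connectedness to lower the Carath\'eodory number by one. Further bounds
were given by B\'ar\'any and Karasev \cite{BaKa}, in terms of projections, and
by Ito and Louren\c{c}o \cite{IL}, in terms of chains of faces. These bounds
do not involve the space that parametrizes the set.

The closest earlier work concerns tight surfaces. Banchoff bounded the
dimension spanned by a tight polyhedral surface in terms of its map-colouring
number \cite{Ban,BK}. This bound rests on the fact that the graph of a
$d$-polytope contains a subdivision of $K_{d+1}$ \cite{Gr}. The gradients of
our active constraints also define a tight map, but it is merely continuous,
its domain is only known to be a compact subset of $T$, and its convex hull
may have no facet. Our main step, Proposition \ref{prop:two}, builds complete
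minors in that generality. For finite graphs, related links between
connectedness conditions and minors were found by van der Holst, Laurent and
Schrijver \cite{HLS} and by Holmsen, Kim and Lee \cite{HKL}.

Section 2 fixes the assumptions and reduces strong duality to a finite test.
Section 3 presents problems with an $\cH_m$-duality gap. Section 4 bounds
Carath\'eodory numbers by means of minors. Section 5 contains the main result
(Theorem \ref{thm:main}), its form on surfaces (Corollary \ref{cor:surf}), and
an extension to violation sets with several components (Theorem
\ref{thm:k}). Section 6 treats nondifferentiable constraints (Theorem
\ref{thm:nonsmooth}).

\section{Preliminaries}

Throughout, $T$ is a compact connected polyhedron of positive dimension. We
write $\co A$ and $\ri A$ for the convex hull and the relative interior of
$A$, and $[g\geq 0]$, $[g<\alpha]$, etc., for level sets of a function $g$.
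The empty set counts as connected. A \textit{continuum} is a non-empty compact
connected set.

\subsection{A finite test for strong duality}

The objective $f$ is an arbitrary proper convex function. For the constraints
we consider the following conditions, where $k\geq 1$ is an integer:
\begin{itemize}
\item[(a)] Each $f_t$ is convex and real-valued on $X$, and $t\mapsto f_t(x)$
is continuous for each $x\in X$.
\item[(b)] Some $\bar x\in\dom f$ satisfies $f_t(\bar x)<0$ for all $t\in T$.
\item[(c$_k$)] For each $x\in X$, the set $V(x)$ has at most $k$ connected
components.
\item[(d)] Each $f_t$ is Gateaux differentiable.
\end{itemize}
None of them is affected when $f$ is replaced by $f-x^*$. Hence a proof of
strong duality from these conditions also proves stable strong duality. We
denote by $E:=\bigcap_{t\in T}[f_t\leq 0]$ the feasible set, and we put
\begin{equation*}
W(x):=\{t\in T:f_t(x)\geq 0\}.
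\end{equation*}

\begin{lemma}\label{lem:comp}
$\mathrm{(i)}$ If compact subsets $A_1\supset A_2\supset\cdots$ of $T$ have at
most $k$ components each, then so has their intersection.\newline
$\mathrm{(ii)}$ Under $\mathrm{(a)}$, $\mathrm{(b)}$ and $(\mathrm{c}_k)$,
each $W(x)$ has at most $k$ components.
\end{lemma}

\begin{proof}
(i) Otherwise the intersection is the union of $k+1$ disjoint non-empty
compact sets. These have disjoint open neighbourhoods. Some $A_j$ lies in the
union of the neighbourhoods and meets each of them, which is impossible.

(ii) Let $x_j:=x+(x-\bar x)/j$. Since $f_t(\bar x)<0$, convexity gives
$W(x)\subset V(x_{j+1})\subset V(x_j)$. Moreover,
$\overline{V(x_j)}\subset W(x_j)$ and $f_t(x_j)\to f_t(x)$. Thus
$W(x)=\bigcap_j\overline{V(x_j)}$, and (i) applies.
\end{proof}

\begin{lemma}\label{lem:test}
Assume $\mathrm{(a)}$ and $\mathrm{(b)}$, and let $\alpha:=\inf(\rP)$. Suppose
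that, for any finitely many $x_1,\dots,x_N\in[f<\alpha]$, some $H\in\cH_m$
meets all the sets $W(x_j)$. Then $\alpha=\max(\rD_{\cH_m})$.
\end{lemma}

\begin{proof}
If $[f<\alpha]=\emptyset$, take $\mu=0$. Otherwise $\alpha\in\R$. The closed
sets
\begin{equation*}
\{(t_1,\dots,t_m)\in T^m:\max\nolimits_i f_{t_i}(x)\geq 0\},\qquad
x\in[f<\alpha],
\end{equation*}
have the finite intersection property. By compactness there is $H\in\cH_m$
such that $f-\alpha$ and the $f_t$, $t\in H$, are never simultaneously
negative on $\dom f$. The Fan--Glicksberg--Hoffman alternative \cite{FGH}
provides non-negative numbers $\mu_0$ and $\mu_t$, $t\in H$, not all zero,
with $\mu_0(f-\alpha)+\sum_{t\in H}\mu_tf_t\geq 0$ on $\dom f$. Evaluation at
$\bar x$ shows that $\mu_0>0$. Divide by $\mu_0$ and use weak duality.
\end{proof}

\subsection{Minors of the index set}

A graph has a \textit{$K_r$ minor} if it contains $r$ disjoint non-empty vertex
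sets, each inducing a connected subgraph, any two of which are joined by an
edge. The \textit{Hadwiger number} $h(T)\in\{2,3,\dots,\infty\}$ is the
supremum of those $r$ for which the graph (that is, the $1$-skeleton) of some
triangulation of $T$ has a $K_r$ minor.

If $T$ is a simple graph, this is its usual Hadwiger number. If $\dim T\geq 3$,
then $h(T)=\infty$, because every graph embeds in a tetrahedron. If $T$ is a
surface, $h(T)$ is the order of the largest complete graph embeddable in $T$.
Thus $h(T)=4$ for a square. By the Ringel--Youngs theorem \cite{Ri}, a closed
surface of Euler characteristic $\chi$ has
\begin{equation}\label{eq:heawood}
h(T)=\Big\lfloor\frac{7+\sqrt{49-24\chi}}{2}\Big\rfloor,
\end{equation}
except for the Klein bottle, where $h(T)=6$.

The next lemma converts compact sets into vertex sets. Given a triangulation of
$T$ and $A\subset T$, let $\widehat A$ be the set of vertices of all closed
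simplices that meet $A$. This operation preserves inclusions, unions and
non-emptiness.

\begin{lemma}\label{lem:hat}
Given finitely many compact subsets of $T$, there is a triangulation such that
$\widehat A\cap\widehat B=\emptyset$ for any two disjoint ones $A,B$. If $A$ has
at most $k$ components, so has the subgraph induced by $\widehat A$.
\end{lemma}

\begin{proof}
Take the mesh smaller than half the least distance between two disjoint
non-empty sets of the collection. For the second assertion, note that the
simplices meeting a connected set generate a connected subcomplex, whose graph
is connected.
\end{proof}

\section{$\cH_m$-duality gaps}

\subsection{Two examples}

The first example shows that connected violation sets do not ensure duality
with a single multiplier. The second shows the role of (d).

\begin{example}\label{ex:sdp}
Let $X$ be the space of real symmetric matrices of order $r\geq 2$, and let $T$
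be the projective space of unit vectors $t\in\R^r$ taken up to sign. Put
\begin{equation*}
f(x)=-\operatorname{tr}x,\qquad f_t(x)=\langle xt,t\rangle .
\end{equation*}
A line on which $x$ is positive can be moved, inside $V(x)$, to its projection
on the sum of the positive eigenspaces of $x$. Hence $V(x)$ is connected, and
$\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_1)$, $\mathrm{(d)}$ hold. We have
$\inf(\rP)=0$. The Lagrangian is bounded below only if
$\sum_t\mu_t\,tt^{\top}$ is the identity matrix, and then it vanishes. So
exactly $r$ multipliers are needed.
\end{example}

\begin{example}\label{ex:cross}
Let $T=[0,1]^2$, $X=C[0,1]$, and
\begin{equation*}
f(x)=-\int_0^1x(s)\,ds,\qquad f_{(t_1,t_2)}(x)=\max\{x(t_1),x(t_2)\}.
\end{equation*}
With $U:=[x>0]$, the set $V(x)=(U\times[0,1])\cup([0,1]\times U)$ is
connected. Thus $\mathrm{(a)}$, $\mathrm{(b)}$ and $(\mathrm{c}_1)$ hold.
However, $\inf(\rP)=0$, while $\inf(\rP_H)=-\infty$ for every finite $H$.
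\end{example}

\subsection{Linear problems built on a complete minor}

The following construction maps $T$ into a simplex, as in Banchoff's tight
polyhedra \cite{BK}. It then relaxes the constraints that lie off the graph of
the triangulation.

\begin{proposition}\label{prop:lower}
If $\min\{\dim X,h(T)\}\geq 2m+1$, there is a problem on $X$ with continuous
affine data that satisfies $\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_1)$,
$\mathrm{(d)}$ and has $\inf(\rP)=0$ and $\sup(\rD_{\cH_m})\leq -1$.
\end{proposition}

\begin{proof}
Let $r:=2m+1$. By composing with a continuous linear surjection, we may assume
$X=\R^r$. Take a triangulation whose graph has a $K_r$ minor, given by sets
$B_1,\dots,B_r$. As the graph is connected, we can enlarge the $B_i$, keeping
them connected, until they partition the vertex set. Let $t_v$ be the
barycentric coordinate of $t\in T$ at the vertex $v$, and define
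\begin{equation*}
\beta_i(t):=\sum_{v\in B_i}t_v,\qquad \rho(t):=1-\max_{u\neq v}(t_u+t_v),
\end{equation*}
\begin{equation*}
f(x):=-\sum_{i=1}^rx_i,\qquad f_t(x):=\sum_{i=1}^r\beta_i(t)x_i-\rho(t).
\end{equation*}
The function $\rho$ is non-negative, concave on each simplex, and zero on the
edges. Therefore $E=-\R^r_+$ and $\inf(\rP)=0$, and (a), (b), (d) hold with
$\bar x=(-1,\dots,-1)$.

We check (c$_1$). The function $t\mapsto f_t(x)$ is convex on each simplex. So,
from a relative interior point of a simplex of positive dimension, it does not
decrease along some segment leading to the boundary. By iteration, each point
of $V(x)$ is joined to a vertex inside $V(x)$. The vertices in $V(x)$ form the
union of the $B_i$ with $x_i>0$. They induce a connected subgraph, whose edges
lie in $V(x)$ because $t\mapsto f_t(x)$ is affine on edges.

Now let $H\in\cH_m$ and $\mu\in\R^H_+$ give a finite dual value. Then
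$\sum_{t\in H}\mu_t\beta_i(t)=1$ for every $i$. Hence $\sum_{t\in H}\mu_t=r$,
and $\mu_tt_v\leq 1$ for all $t\in H$ and all $v$. The dual value is
\begin{equation*}
-\sum_{t\in H}\mu_t\rho(t)
=-r+\sum_{t\in H}\mu_t\max_{u\neq v}(t_u+t_v)\leq -r+2m=-1,
\end{equation*}
as required.
\end{proof}

\section{Carath\'eodory numbers and complete minors}

In this section $Z$ is a non-empty compact subset of $T$, the map
$\phi:Z\to\R^n$ is continuous, and $C:=\co\phi(Z)$. Let $\kappa(\phi)$ be the
least integer such that every point of $C$ is a convex combination of at most
$\kappa(\phi)$ points of $\phi(Z)$. Faces are understood to be non-empty. For a
face $F$ of $C$, we denote by $\phi_F$ the restriction of $\phi$ to
$\phi^{-1}(F)$. The convex hull of the image of $\phi_F$ is $F$. We consider
the property
\begin{equation*}
(\mathrm{S}_k)\quad [g\circ\phi\geq 0]\text{ has at most $k$ components for
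each affine }g:\R^n\to\R .
\end{equation*}
Property $(\mathrm{S}_1)$ is Banchoff's \textit{two-piece property}, or
$0$-tightness \cite{BK}. With $g=0$ it implies that $Z$ is connected.

\subsection{Passing to a face}

The first lemma is Kuiper's argument for top-sets (see \cite{BK}). The second
combines the descent used in \cite{IL} with a connectedness argument in the
manner of \cite{Fen}.

\begin{lemma}\label{lem:face}
If $\phi$ satisfies $(\mathrm{S}_k)$, so does $\phi_F$ for each face $F$ of $C$.
\end{lemma}

\begin{proof}
Let first $F=C\cap[g_0=0]$, where $g_0$ is affine and non-negative on $C$. Then
$F\cap[g\geq0]$ is the intersection of the decreasing sets
$C\cap[g-jg_0\geq 0]$, $j\geq 1$, and Lemma \ref{lem:comp}(i) applies to their
preimages. Every proper face is a face of a proper exposed face, so induction
on $\dim C$ gives the general case.
\end{proof}

\begin{lemma}\label{lem:descent}
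Assume $\kappa(\phi)\geq 2$.\newline
$\mathrm{(i)}$ Some proper exposed face $F$ of $C$ satisfies
$\kappa(\phi_F)\geq\kappa(\phi)-1$.\newline
$\mathrm{(ii)}$ If $Z$ is connected, some face $F$ with $\dim F\leq\dim C-2$
satisfies the same inequality.
\end{lemma}

\begin{proof}
The convex combinations of $\kappa(\phi)-1$ points of $\phi(Z)$ form a compact
proper subset of $C$. Choose $c\in\ri C$ outside it; in particular,
$c\notin\phi(Z)$. For $z\in Z$, let $e(z)$ be the last point of $C$ on the
half-line from $\phi(z)$ through $c$. Then $e$ is a continuous map from $Z$ to
the relative boundary of $C$, and $c$ lies strictly between $\phi(z)$ and
$e(z)$. By the choice of $c$, any face $F$ containing some $e(z)$ has
$\kappa(\phi_F)\geq\kappa(\phi)-1$. This proves (i).

If (ii) fails, each $e(z)$ lies in the relative interior of a facet. The
relative interiors of the facets are disjoint and open in the relative boundary
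of $C$. As $Z$ is connected, $e(Z)$ lies in a single facet $C\cap[g=0]$, where
$g$ is affine and $g(c)>0$. Then $g(\phi(z))>g(c)$ for all $z\in Z$, which
contradicts $c\in\co\phi(Z)$.
\end{proof}

We also need the following form of Bishop's peak point criterion (cf.\
\cite[Section 8]{Ph}).

\begin{lemma}\label{lem:peak}
If $p$ is an extreme point of $C$ and $U$ is an open neighbourhood of $p$, there
is an affine function $a$ with $a\geq 0$ on $C$, $a(p)\leq 1$, and $a>3$ on
$C\setminus U$.
\end{lemma}

\begin{proof}
The set $M:=\co\big((C\times\{0\})\cup((C\setminus U)\times\{4\})\big)$ is
compact. Since $p$ is extreme, $(p,0)$ is the only point of $M$ above $p$. So a
hyperplane strictly separates $(p,1)$ from $M$. As it separates $(p,1)$ from
$(p,0)$, it is the graph of an affine function $a$, with $a(p)<1$ and $a(y)>s$
for all $(y,s)\in M$.
\end{proof}

\subsection{Maps with the two-piece property}

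Here we assume $(\mathrm{S}_1)$. Call a set $A\subset C$ \textit{linked} if
$\phi^{-1}(A)$ is connected. Every set $C\cap[g\geq 0]$ with $g$ affine is
linked. Since the extreme points of $C$ belong to $\phi(Z)$, two linked sets
that share an extreme point of $C$ have a linked union.

\begin{definition}
A model of order $r$ in $C$ consists of compact subsets $A_i$
$(1\leq i\leq r)$ and $P_{ij}$ $(1\leq i<j\leq r)$ of $C$, together with points
$p_i\in A_i$ that are extreme in $C$, such that:\newline
$\mathrm{(M1)}$ All the sets $A_i$ and $A_i\cup P_{ij}\cup A_j$ are
linked.\newline
$\mathrm{(M2)}$ The $A_i$ are pairwise disjoint, $P_{ij}\cap A_l=\emptyset$ for
$l\notin\{i,j\}$, and $p_j\notin P_{ij}$.\newline
$\mathrm{(M3)}$ $P_{ij}\cap P_{i'j'}=\emptyset$ whenever $i\neq i'$.
\end{definition}

A model in a face $F$, relative to $\phi_F$, is also a model in $C$.

\begin{lemma}\label{lem:model}
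If $C$ contains a model of order $r$, then $h(T)\geq r$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:hat} to the preimages of the $A_i$ and $P_{ij}$, and denote
the resulting vertex sets by $\widehat A_i$ and $\widehat P_{ij}$. For $i<j$,
the set $\widehat A_i\cup\widehat P_{ij}\cup\widehat A_j$ induces a connected
subgraph. Take a shortest path from $\widehat A_i$ to $\widehat A_j$ in it, and
let $I_{ij}$ be the set of its inner vertices. Then
$I_{ij}\subset\widehat P_{ij}$, and $I_{ij}$ misses every $\widehat A_l$ by
minimality and (M2). The sets
\begin{equation*}
B_i:=\widehat A_i\cup\bigcup_{j>i}I_{ij}
\end{equation*}
are non-empty, connected and pairwise joined by edges. They are disjoint by
(M2) and (M3).
\end{proof}

The key point is that a face of codimension at least two lies in a hyperplane
that cuts $C$. Each side of this hyperplane supplies a new vertex of the minor.

\begin{proposition}\label{prop:two}
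Let $F$ be a face of $C$ with $\dim F\leq\dim C-2$. Every model of order $r$ in
$F$ extends to a model of order $r+2$ in $C$.
\end{proposition}

\begin{proof}
We write $+$ and $-$ for the new indices $r+1$ and $r+2$.

\textit{Choice of the data.} Fix $c\in\ri C$. The affine hull of $F\cup\{c\}$
has dimension less than $\dim C$, so some affine function $g$ vanishes on it but
not on all of $C$. As $c\in\ri C$, the function $g$ takes both signs on $C$.
Choose extreme points $p_+,p_-$ of $C$ with $g(p_+)>0>g(p_-)$. They are not in
the face $F$, so the segment $[p_+,p_-]$ misses $F$. Hence there is a closed
half-space $L$ with
\begin{equation*}
p_+,p_-\in L,\qquad L\cap F=\emptyset .
\end{equation*}
By (M2), for $i\leq r$ the point $p_i$ belongs to none of the closed sets
\begin{equation}\label{eq:avoid}
L,\qquad A_l\quad(l\leq r,\ l\neq i),\qquad P_{lj}\quad(l<j\leq r,\ l\neq i).
\end{equation}
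Take pairwise disjoint open neighbourhoods $U_i$ of the $p_i$, $i\leq r$, such
that $U_i$ misses the sets (\ref{eq:avoid}). Let $a_i$ be given by Lemma
\ref{lem:peak} for $p_i$ and $U_i$. Finally, choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
|g(p_\pm)|>\eta\max\{2,a_1(p_\pm),\dots,a_r(p_\pm)\}.
\end{equation}

\textit{The new sets.} With $\Sigma:=C\cap[\,|g|\leq 2\eta\,]$, define, for
$i\leq r$,
\begin{align*}
A_\pm&:=C\cap[\pm g\geq 2\eta], &
Q_{i\pm}&:=C\cap[\pm g\geq\eta(a_i-1)],\\
P_{+-}&:=L\cap\Sigma, &
P_{i\pm}&:=Q_{i\pm}\cap\Sigma .
\end{align*}
By (\ref{eq:eta}), $p_\pm\in A_\pm\cap Q_{i\pm}$ and $p_\pm\notin\Sigma$. Also
$p_i\in Q_{i\pm}$, since $g(p_i)=0$ and $a_i(p_i)\leq 1$. On $Q_{i\pm}$ we have
$\pm g\geq-\eta$, and on $P_{i\pm}$ we have $a_i\leq 3$. Therefore
\begin{equation}\label{eq:incl}
Q_{i\pm}\cap A_\mp=\emptyset,\qquad Q_{i\pm}\subset P_{i\pm}\cup A_\pm,\qquad
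P_{i\pm}\subset U_i .
\end{equation}

\textit{Condition} (M1). The sets $A_\pm$, $Q_{i\pm}$ and $L\cap C$ are linked
by $(\mathrm{S}_1)$. We have
\begin{align*}
A_i\cup P_{i\pm}\cup A_\pm&=A_i\cup Q_{i\pm}\cup A_\pm,\\
A_+\cup P_{+-}\cup A_-&=A_+\cup(L\cap C)\cup A_- .
\end{align*}
On each right-hand side, consecutive sets share one of the extreme points
$p_i,p_+,p_-$. So these unions are linked.

\textit{Condition} (M2). The old sets lie in $F$, whereas $A_+$, $A_-$ and
$P_{+-}$ miss $F$, and $A_+\cap A_-=\emptyset$. By (\ref{eq:incl}) and the
choice of $U_i$, the set $P_{i\pm}$ misses $A_\mp$ and every old $A_l$ with
$l\neq i$. The sets $P_{i\pm}$ and $P_{+-}$ lie in $\Sigma$, so they contain
neither $p_+$ nor $p_-$.

\textit{Condition} (M3). Being contained in $U_i$, the set $P_{i\pm}$ misses
$P_{+-}\subset L$. For $l\leq r$, $l\neq i$, it also misses the old sets
$P_{lj}$ and the sets $P_{l+},P_{l-}\subset U_l$. Lastly, $P_{+-}$ misses all
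the old sets.
\end{proof}

\begin{theorem}[Carath\'eodory bound]\label{thm:car}
If $\phi$ satisfies $(\mathrm{S}_1)$, then
\begin{equation*}
2\kappa(\phi)-1\leq\min\{h(T),\,\dim C+1\}.
\end{equation*}
\end{theorem}

\begin{proof}
We show by induction on $m\geq1$ that, if $\kappa(\phi)\geq m$, then
$\dim C\geq 2m-2$ and $C$ contains a model of order $2m-1$. For $m=1$, take
$A_1=C$ and any extreme point $p_1$. For $m\geq 2$, Lemma
\ref{lem:descent}(ii) gives a face $F$ with $\dim F\leq\dim C-2$ and
$\kappa(\phi_F)\geq m-1$. By Lemma \ref{lem:face} and the induction hypothesis,
$\dim F\geq 2m-4$ and $F$ contains a model of order $2m-3$. Proposition
\ref{prop:two} completes the induction, and Lemma \ref{lem:model} gives the
conclusion.
\end{proof}

\begin{remark}
In Example \ref{ex:sdp} with $r=3$, the gradients are $\phi(t)=tt^{\top}$.
The set $C$ has dimension five, and its proper faces are points and discs, so it
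has no facet. The proof finds $K_1$ at a point, $K_3$ on a projective line, and
$K_5$ in the projective plane.
\end{remark}

\subsection{Several components}

If $h=h(T)$ is finite, let $D$ be a positive integer such that each simple graph
without a $K_{h+1}$ minor has at most $D$ times as many edges as vertices. One
can take $D=3$ if $h\leq 4$, and $D=O(h\sqrt{\log h})$ in general, by theorems
of Wagner, Kostochka and Thomason \cite[Chapter 7]{Die}. The idea of obtaining
the edges of a graph from a bound on numbers of components is borrowed from
topological Helly theorems \cite{GPPTW}.

\begin{theorem}\label{thm:cark}
If $h(T)<\infty$ and $\phi$ satisfies $(\mathrm{S}_k)$, then
$\kappa(\phi)\leq 2Dk(k+1)^2$.
\end{theorem}

\begin{proof}
We first claim that, if $\kappa(\phi)\geq N$, there are affine functions
$a_1,\dots,a_N$, positive on $C$, and points $p_1,\dots,p_N\in\phi(Z)$ with
\begin{equation}\label{eq:simplex}
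a_j(p_j)>\tfrac78\sum\nolimits_{i}a_i(p_j),\qquad j=1,\dots,N.
\end{equation}
For $N=1$ take $a_1=1$. For $N\geq2$, let $F=C\cap[g=0]$, with $g$ affine and
non-negative on $C$, be the face in Lemma \ref{lem:descent}(i). Apply the
induction hypothesis to $\phi_F$. Adding large multiples of $g$ makes
$a_1,\dots,a_{N-1}$ positive on $C$ without changing them on $F$. Choose
$p_N\in\phi(Z)$ with $g(p_N)>0$. Then $a_N:=\delta+g/\delta$ gives
(\ref{eq:simplex}) for small $\delta>0$.

By Bertrand's postulate there is a prime $q$ with
$Dk(k+1)<q\leq 2Dk(k+1)$. It suffices to rule out
$\kappa(\phi)\geq N:=(k+1)q$, so assume this inequality. Identify
$\{1,\dots,N\}$ with $\{0,\dots,k\}\times\mathbb{Z}_q$. The graphs of the $q^2$
maps $s\mapsto u+vs$, where $u,v\in\mathbb{Z}_q$, will be called
\textit{blocks}. Each block has $k+1$ elements, and two blocks share at most
one. With $\lambda_j:=(a_j/\sum_ia_i)\circ\phi$, define subsets of $Z$, for each
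index $j$ and each block $I$, by
\begin{equation*}
A_j:=[\lambda_j\geq\tfrac58],\qquad
Q_I:=\Big[\sum_{j\in I}\lambda_j\geq\tfrac78\Big],\qquad
P_I:=Q_I\cap\big[\max_j\lambda_j\leq\tfrac58\big].
\end{equation*}
By $(\mathrm{S}_k)$, each $A_j$ and each $Q_I$ has at most $k$ components. The
$A_j$ are pairwise disjoint. The set $Q_I$ meets $A_j$ exactly when $j\in I$,
and $Q_I\subset P_I\cup\bigcup_{j\in I}A_j$. The $P_I$ are pairwise disjoint,
because $\sum_{j\in I\cap J}\lambda_j\geq\frac34$ on $Q_I\cap Q_J$.

Apply Lemma \ref{lem:hat} to all these sets. The subgraph induced by
$\widehat Q_I$ has at most $k$ components and meets the $k+1$ sets
$\widehat A_j$, $j\in I$. So it contains a path joining two of them. The inner
vertices of a shortest such path avoid every $\widehat A_j$, and hence lie in
$\widehat P_I$. Thus different blocks give paths with disjoint interiors, and
these paths join different pairs of the sets $\widehat A_j$. Contract each
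component of each $\widehat A_j$ to a vertex and each path to an edge. We obtain
a simple minor with $q^2$ edges and at most $kN$ vertices. Hence
$q^2\leq Dk(k+1)q$, contrary to the choice of $q$.
\end{proof}

\section{$\cH_m$-stable strong duality}

We now apply Section 4 to the gradients of the active constraints. No optimal
solution of $(\rP)$ is required.

\begin{proposition}\label{prop:red}
Assume $\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_k)$ and $\mathrm{(d)}$.
Suppose that $\kappa(\phi)\leq m$ for each map $\phi$ as in Section 4 that
satisfies $(\mathrm{S}_k)$ and $\dim\co\phi(Z)<\dim X$. Then $\cH_m$-stable
strong duality holds.
\end{proposition}

\begin{proof}
We verify the condition of Lemma \ref{lem:test}. Let
$x_1,\dots,x_N\in[f<\inf(\rP)]$. Give the linear span $Y$ of
$\bar x,x_1,\dots,x_N$ a Euclidean structure, and restrict all functions to $Y$.
The function $s:=\max_{t\in T}f_t$ is finite and convex, hence continuous. The
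polytope $Q:=\co\{x_1,\dots,x_N\}$ misses the non-empty closed convex set
$E\cap Y=[s\leq0]$, since $f<\inf(\rP)$ on $Q$. Let $y\in Q$ and $z\in E\cap Y$
be at minimal distance, and put $u:=y-z\neq 0$. Then $s(z)=0$, the vector $u$ is
normal to $E\cap Y$ at $z$, and
\begin{equation}\label{eq:sep}
\langle u,x_j-z\rangle>0,\qquad j=1,\dots,N.
\end{equation}

Let $Z:=W(z)=\{t:f_t(z)=0\}$ and $a(t):=\nabla f_t(z)$. The map $a$ is
continuous, because pointwise convergence of differentiable convex functions to
a differentiable limit implies convergence of the gradients
\cite[Theorem 25.7]{Ro}. As $s(\bar x)<0$, the normal cone to $[s\leq 0]$ at $z$
is $\R_+\partial s(z)$ \cite[Corollary 23.7.1]{Ro}. Moreover,
$\partial s(z)=\co a(Z)$ \cite[Theorem VI.4.4.2]{HUL}. Thus
$u\in\R_+\co a(Z)$.

For $v:=z-\bar x$ and $t\in Z$, convexity gives
$\langle a(t),v\rangle\geq-f_t(\bar x)>0$. We may therefore define
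\begin{equation*}
\phi(t):=a(t)/\langle a(t),v\rangle,\qquad t\in Z.
\end{equation*}
Its image lies in the hyperplane $\langle\cdot,v\rangle=1$ of $Y$, so
$\dim\co\phi(Z)<\dim X$. On that hyperplane, any affine function $g$ coincides
with $\langle\cdot,d\rangle$ for some $d\in Y$. Then
\begin{equation*}
[g\circ\phi\geq0]=\{t\in Z:\langle a(t),d\rangle\geq 0\}
=\bigcap_{j\geq1}W(z+d/j).
\end{equation*}
In the second equality, the inclusion $\subset$ follows from the gradient
inequality. The opposite one follows by letting $j\to\infty$ and using
$f_t(z)\leq 0$. The sets $W(z+d/j)$ decrease with $j$, by convexity and
$f_t(z)\leq0$. Lemma \ref{lem:comp} now shows that $\phi$ satisfies
$(\mathrm{S}_k)$.

Consequently $\kappa(\phi)\leq m$. Since $u\in\R_+\co\phi(Z)$, we can write
$u=\sum_{t\in H}\mu_ta(t)$ with $H\subset Z$, $H\in\cH_m$ and $\mu\in\R^H_+$. By
(\ref{eq:sep}),
\begin{equation*}
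\sum_{t\in H}\mu_tf_t(x_j)\geq\langle u,x_j-z\rangle>0,\qquad j=1,\dots,N.
\end{equation*}
So $H$ meets every $W(x_j)$.
\end{proof}

\begin{theorem}[Exact number of multipliers]\label{thm:main}
Fix $T$, $X$ and $m\geq1$, and consider the class of problems that satisfy
$\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_1)$ and $\mathrm{(d)}$. The
following are equivalent:\newline
$\mathrm{(i)}$ $\min\{\dim X,h(T)\}\leq 2m$.\newline
$\mathrm{(ii)}$ $\cH_m$-stable strong duality holds for every problem in the
class.\newline
$\mathrm{(iii)}$ Every problem in the class is $\cH_m$-reducible.\newline
$\mathrm{(iv)}$ Zero $\cH_m$-duality holds for every problem in the class that
has continuous affine data.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ Let $\phi$ satisfy $(\mathrm{S}_1)$
and $\dim\co\phi(Z)<\dim X$. Theorem \ref{thm:car} gives
$2\kappa(\phi)-1\leq 2m$, that is, $\kappa(\phi)\leq m$. Apply Proposition
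\ref{prop:red}.

$[\mathrm{(ii)}\Rightarrow\mathrm{(iii)}]$ If $(H,\mu)$ solves
$(\rD_{\cH_m})$, weak duality for $(\rP_H)$ gives
$\inf(\rP_H)\geq\inf(\rP)$. The reverse inequality always holds.

$[\mathrm{(iii)}\Rightarrow\mathrm{(iv)}]$ If $\inf(\rP_H)=\inf(\rP)$, then $H$
meets $W(x)$ whenever $f(x)<\inf(\rP)$. Apply Lemma \ref{lem:test}.

$[\mathrm{(iv)}\Rightarrow\mathrm{(i)}]$ This is Proposition \ref{prop:lower}.
\end{proof}

In particular, one multiplier suffices in every dimension exactly when $T$ is a
tree, and two suffice exactly when $T$ has no $K_5$ minor. Combining the theorem
with (\ref{eq:heawood}) gives the next result.

\begin{corollary}[Surfaces]\label{cor:surf}
Let $T$ be a closed surface of Euler characteristic $\chi$. The least $m$ such
that $\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_1)$, $\mathrm{(d)}$ imply
$\cH_m$-stable strong duality in every space $X$ is
\begin{equation*}
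\Big\lfloor\frac{9+\sqrt{49-24\chi}}{4}\Big\rfloor,
\end{equation*}
except for the Klein bottle, where it is $3$.
\end{corollary}

Returning to Example \ref{ex:sdp}, we see that the cases $r=2$ and $r=3$ are
worst possible for differentiable constraints on the circle and on the
projective plane, respectively.

\begin{theorem}[Several components]\label{thm:k}
For each $k\geq 1$, the following are equivalent:\newline
$\mathrm{(i)}$ $h(T)<\infty$.\newline
$\mathrm{(ii)}$ There is an $m$ such that $\mathrm{(a)}$, $\mathrm{(b)}$,
$(\mathrm{c}_k)$, $\mathrm{(d)}$ imply $\cH_m$-stable strong duality in every
space $X$.\newline
In that case one can take $m=2Dk(k+1)^2$.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ Combine Theorem \ref{thm:cark} and
Proposition \ref{prop:red}.

$[\mathrm{(ii)}\Rightarrow\mathrm{(i)}]$ Since (c$_1$) implies (c$_k$), Theorem
\ref{thm:main} with $X=\R^{2m+1}$ gives $h(T)\leq 2m$.
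\end{proof}

\begin{remark}
The proofs of $\mathrm{(i)}\Rightarrow\mathrm{(ii)}$ in both theorems are
unchanged if the constraints are indexed by a non-empty closed subset of $T$.
So, for any compact index set in the plane, two multipliers suffice under
$(\mathrm{c}_1)$, and $6k(k+1)^2$ suffice under $(\mathrm{c}_k)$. No
restriction is placed on the holes of the violation sets. We do not claim that
the bound in Theorem \ref{thm:k} is optimal.
\end{remark}

Without the Slater condition there may be a gap between $(\rP)$ and $(\rD)$.
The next corollary shows that relaxing the dual need not widen it.

\begin{corollary}
Assume $\mathrm{(a)}$, $\mathrm{(d)}$, $E\cap\dom f\neq\emptyset$ and
$h(T)\leq 2m$. If $\{t:f_t(x)>\varepsilon\}$ is connected for all $x\in X$ and
all $\varepsilon>0$, then $\sup(\rD_{\cH_m})=\sup(\rD)$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} applies to the problem $(\rP^\varepsilon)$ with
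constraints $f_t-\varepsilon$, whose Lagrangian does not exceed that of
$(\rP)$. Hence, for any finite $H\subset T$ and any $\mu\in\R^H_+$,
\begin{equation*}
\inf_X\Big(f+\sum_{t\in H}\mu_tf_t\Big)-\varepsilon\sum_{t\in H}\mu_t
\leq\inf(\rP^\varepsilon)\leq\sup(\rD_{\cH_m}).
\end{equation*}
Let $\varepsilon\downarrow0$, and then take the supremum over $H$ and $\mu$.
\end{proof}

\section{Nondifferentiable constraints}

By Example \ref{ex:cross}, Theorem \ref{thm:main} fails without (d). The
invariant that replaces $\lceil h(T)/2\rceil$ is a continuous analogue of the
bramble number of Seymour and Thomas \cite{ST}.

\begin{definition}
Let $b(T)$ be the least $m$ such that, for each finite family of pairwise
intersecting continua in $T$, some $H\in\cH_m$ meets all its members. Put
$b(T)=\infty$ if there is no such $m$.
\end{definition}

\begin{theorem}[General convex constraints]\label{thm:nonsmooth}
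For $m\geq 1$, the following are equivalent:\newline
$\mathrm{(i)}$ $b(T)\leq m$.\newline
$\mathrm{(ii)}$ Conditions $\mathrm{(a)}$, $\mathrm{(b)}$, $(\mathrm{c}_1)$
imply $\cH_m$-stable strong duality in every space $X$.\newline
$\mathrm{(iii)}$ They imply zero $\cH_m$-duality in every finite-dimensional
space $X$.
\end{theorem}

\begin{proof}
$[\mathrm{(i)}\Rightarrow\mathrm{(ii)}]$ Each point $x$ of the convex set
$[f<\inf(\rP)]$ is infeasible, so $W(x)$ is a continuum by Lemma
\ref{lem:comp}. In view of Lemma \ref{lem:test}, it suffices to show that any
two such sets $W(x)$, $W(y)$ meet. We use the connectedness argument familiar
from minimax theory (cf.\ \cite{Sim}). For $z\in[x,y]$, convexity gives
$W(z)\subset W(x)\cup W(y)$. If $W(x)$ and $W(y)$ were disjoint, $W(z)$ would
meet exactly one of them. The segment would then be partitioned into the two
non-empty sets
\begin{equation*}
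\Big\{z\in[x,y]:\max_{t\in W(x)}f_t(z)\geq0\Big\},\qquad
\Big\{z\in[x,y]:\max_{t\in W(y)}f_t(z)\geq0\Big\}.
\end{equation*}
Both are closed, since finite convex functions are continuous on lines. This is
impossible.

$[\mathrm{(ii)}\Rightarrow\mathrm{(iii)}]$ This is immediate.

$[\mathrm{(iii)}\Rightarrow\mathrm{(i)}]$ Suppose that $B_1,\dots,B_N$ are
pairwise intersecting continua and that each $H\in\cH_m$ misses one of them. Let
$d$ be the path metric of a geometric realization of $T$. On $X=\R^N$ define
\begin{equation*}
f(x):=-\sum_{i=1}^Nx_i,\qquad
f_t(x):=\max_{1\leq i\leq N}\big(x_i-d(t,B_i)\big).
\end{equation*}
Then $V(x)$ is the union, over the $i$ with $x_i>0$, of the connected
neighbourhoods $[d(\cdot,B_i)<x_i]$ of $B_i$. These intersect pairwise, so
(c$_1$) holds, as do (a) and (b). Also $E=-\R^N_+$ and $\inf(\rP)=0$. By
compactness of $T^m$, there is $\delta>0$ such that each $H\in\cH_m$ is at
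distance at least $\delta$ from some $B_i$. Then $\delta$ times the $i$th unit
vector is feasible for $(\rP_H)$. Hence $\sup(\rD_{\cH_m})\leq-\delta$, and
(iii) fails.
\end{proof}

It remains to evaluate $b(T)$. A \textit{bramble} in a graph is a family of
non-empty connected vertex sets, any two of which intersect or are joined by an
edge. Its \textit{order} is the least number of vertices needed to meet all its
members. By \cite{ST}, the largest order of a bramble is the treewidth plus
one. Comparisons of the following kind are known for related notions of bramble
\cite{DG,MPT}; we give a direct proof for $b(T)$.

\begin{proposition}
If $\dim T\geq2$, then $b(T)=\infty$. If $T$ is a simple graph $G$ of treewidth
$w$, then $w\leq b(T)\leq w+1$.
\end{proposition}

\begin{proof}
If $\dim T\geq 2$, then $T$ contains a copy of $[0,1]^2$. The crosses
$(\{s\}\times[0,1])\cup([0,1]\times\{s\})$, for $N$ values of $s$, intersect
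pairwise, and no point lies in three of them. So $b(T)\geq N/2$ for every $N$.

Let now $T=G$. Finitely many continua become connected subgraphs after a
subdivision of $G$, which does not change the treewidth. If they intersect
pairwise, their vertex sets form a bramble. Thus $b(T)\leq w+1$.

For the lower bound, take a bramble $\mathcal B$ of order $w+1$ in $G$. Let $R$
be a set of at most $w-1$ elements, each a vertex or an edge. A
\textit{selection} for $R$ consists of the vertices in $R$ and one end of each
edge in $R$. The members of $\mathcal B$ that avoid a given selection lie in one
component of $G-R$. Two selections that differ in a single choice contain at
most $w$ vertices together, so some member avoids both. The component is
therefore the same for all selections; call it $G_R$.

Form a continuum $B_R$ by adding to $G_R$ the adjacent closed half of each edge
that leaves $G_R$ and is not in $R$. It misses the vertices in $R$ and the
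interiors of the edges in $R$. Hence no $w-1$ points meet all of the finitely
many sets $B_R$.

We check that $B_R$ and $B_{R'}$ meet, and may assume that $G_R$ and $G_{R'}$
are disjoint. Choose a selection for $R$ that takes the end in $G_R$ of each
edge of $R$ joining $G_R$ to $G_{R'}$. Choose a selection for $R'$
symmetrically. Members of $\mathcal B$ avoiding these selections lie in $G_R$
and $G_{R'}$, respectively, so they are joined by an edge. By the choice of the
selections, this edge is in neither $R$ nor $R'$. Its midpoint belongs to
$B_R\cap B_{R'}$. Thus $b(T)\geq w$.
\end{proof}

For instance, the $N\times N$ grid graph, $N\geq 2$, is planar and has
treewidth $N$. Under (a), (b) and (c$_1$), two multipliers always suffice on it
when the constraints are differentiable, whereas general convex constraints may
require at least $N$.

\end{document}
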